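\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\wh}{\widehat}
\numberwithin{equation}{section}

\title{\textbf{The largest mesh for drift estimation in the fractional Ornstein--Uhlenbeck process of the second kind}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be the fractional Ornstein--Uhlenbeck process of the second kind with drift $\theta>0$ and Hurst parameter $H\in(\frac12,1)$, started at zero and observed at times $\Delta_N,\dots,N\Delta_N$. When $H$ is unknown, we prove that an estimator of $\theta$ which is consistent at every $(\theta,H)$ exists if and only if $N\Delta_N\to\infty$ and $\limsup\Delta_N/\log N\le\frac14$. The obstruction consists of separated parameter values whose covariances agree at lags $0$ and $\Delta_N$. The constant $\frac14$ becomes $\frac12$ if it is known on which side of $(1-H)/H$ the drift lies, and $\frac16$ if a volatility parameter is unknown too. If $\Delta_N/\log N$ has a positive finite limit and every second observation is delayed by $N^{-\eta}$, $\eta\ge0$, it becomes $\max\{\frac14,\frac12-\eta\}$. The estimators attaining these thresholds use at most four sample covariances.
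\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Motivation and overview}
Let $B$ be a fractional Brownian motion with Hurst parameter $H\in(\frac12,1)$. We study the solution of
\begin{equation}\label{model}
\mathrm dX_t=-\theta X_t\ud t+\mathrm dY_t,\qquad X_0=0,\qquad Y_t=\int_0^te^{-s}\ud B_{He^{s/H}},
\end{equation}
where $\theta>0$. This is the fractional Ornstein--Uhlenbeck process of the second kind ($\mathrm{fOU}_2$). The data are $X_{k\Delta_N}$, $k=1,\dots,N$, and we write
\[
T_N=N\Delta_N,\qquad L=\limsup_{N\to\infty}\frac{\Delta_N}{\log N}\in[0,\infty],\qquad \beta=\frac{1-H}{H}\in(0,1).
\]
We call $\theta$ \emph{estimable} on a parameter set if some sequence of estimators converges to $\theta$ in probability at every point of that set.

Azmoodeh \& Viitasaari \cite{AV} estimate $\theta$ with $H$ unknown under the mesh condition $\Delta_N=N^{-\alpha}$, $\frac12<\alpha<\frac1{4H-2}\wedge1$. We determine exactly how far this condition can be relaxed if the goal is consistency. With $H$ known, $T_N\to\infty$ is enough, however fast the mesh grows (Remark \ref{rmk:known}). With $H$ unknown there is an upper limit, and we show the following.

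\medskip
\textbf{(i) When $H$ is unknown}, $\theta$ is estimable if and only if $T_N\to\infty$ and $L\le\frac14$ (Theorem \ref{thm:main}).

\medskip
\textbf{(ii) When $H$ is unknown, but it is known that $\theta<\beta$, or that $\theta>\beta$}, $\theta$ is estimable if and only if $T_N\to\infty$ and $L\le\frac12$ (Theorem \ref{thm:side}).

\medskip
\textbf{(iii) When $H$ and a volatility factor are both unknown}, $\theta$ is estimable if and only if $T_N\to\infty$ and $L\le\frac16$ (Theorem \ref{thm:vol}).

\medskip
\textbf{(iv) When $H$ is unknown and every second observation is delayed by $N^{-\eta}$}, where $\eta\ge0$ and $\Delta_N/\log N\to L\in(0,\infty)$, $\theta$ is estimable if and only if $L\le\max\{\frac14,\frac12-\eta\}$ (Theorem \ref{thm:jitter}).

\medskip
The gap between (i) and (ii) comes from a special feature of $\mathrm{fOU}_2$. Its covariance decays exponentially at the rate $\kappa=\min\{\theta,\beta\}<1$, so drift and noise compete for the decay rate. The correlation of neighbouring observations is visible up to $\Delta_N\approx\log N/(2\kappa)$, and it reveals $\kappa$. It does not reveal whether $\kappa$ is $\theta$ or $\beta$. Indeed, each parameter with $\theta<\beta$ has a \emph{twin} with $\theta>\beta$ that has the same variance and the same $\kappa$. On an equidistant grid, twins can only be separated through the correlation at lag $2\Delta_N$, which is lost at half the mesh. To show that this lag always does separate them, we prove a strict inequality between their covariance amplitudes (Proposition \ref{prop:twin}).

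\subsection{History and further motivations}
The process \eqref{model} and the exponential decay of its covariance are due to Kaarakka \& Salminen \cite{KS}. Least squares estimation from a continuous record is treated by Azmoodeh \& Morlanes \cite{AM}. The closest work to ours is \cite{AV}, where the stationary variance is inverted after $H$ has been estimated from quadratic variations. That paper also gives central limit theorems, whereas our thresholds concern consistency.

For a known noise law, the variance-based estimator has since been extended to general Gaussian noise by Sottinen \& Viitasaari \cite{SV}, and studied at a fixed mesh by Es-Sebaiy \& Viens \cite{EV}. Douissi et al.\ \cite{DEKN} and Es-Sebaiy \& Chen \cite{EC} give Berry--Esseen bounds for a vanishing mesh. For the process of the first kind, drift, Hurst parameter and volatility are estimated jointly by Brouste \& Iacus \cite{BI} at high frequency. Haress \& Hu \cite{HH} and Haress \& Richard \cite{HR} treat a fixed mesh, where identifiability from a few moments is a central issue. These works give sufficient conditions. We know of no published necessary and sufficient mesh condition for $\mathrm{fOU}_2$ with unknown $H$.

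It is classical that equidistant sampling can confound continuous-time models \cite{Ph}, and that irregular sampling can help \cite{SS,Ba}. The confounding found here is of a different kind: it disappears at every fixed mesh, and sets in at a sharp relation between mesh and sample size. Our lower bounds use an integrated form of Le Cam's two-point method \cite[Chapter 2]{Ts}. The necessity of $T_N\to\infty$ is of the type familiar from the equivalence theory of Gaussian measures \cite{IR}, and we include a direct proof.

\subsection{Plan}
Section \ref{sec:aux} describes the covariance, introduces twins and collects the statistical tools. Statements (i) and (ii) are proved in Section \ref{sec:H}, statement (iii) in Section \ref{sec:vol}, and statement (iv) in Section \ref{sec:jit}. Appendix \ref{app} contains the Gamma function inequalities and the bound for finite windows.

\section{Auxiliary facts}\label{sec:aux}
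We use the parameter $p=(\theta,\beta)\in\Theta=(0,\infty)\times(0,1)$, with $H=1/(1+\beta)$ and $H\beta=1-H$. Put
\[
\kappa=\min\{\theta,\beta\},\qquad \Theta_-=\{p\in\Theta:\theta<\beta\},\qquad\Theta_+=\{p\in\Theta:\theta>\beta\}.
\]
Constants $C$ may change from line to line, and we often write $\Delta$ for $\Delta_N$.

\subsection{The covariance at large lags}
We have $X_t=U_t-e^{-\theta t}U_0$, where $U_t=\int_{-\infty}^te^{-\theta(t-s)}\ud Y_s$ is stationary \cite{KS,AV}. Changing variables in the covariance of $B$ gives
$\E[\int\varphi_1\ud Y\int\varphi_2\ud Y]=\iint\varphi_1(u)\varphi_2(v)k(u-v)\ud u\ud v$, where
\begin{equation}\label{kernel}
k(t)=\gamma e^{-\beta|t|}(1-e^{-|t|/H})^{2H-2}=\gamma\sum_{j\ge0}w_je^{-\beta_j|t|}.
\end{equation}
Here $\gamma=(2H-1)H^{2H-1}$, $\beta_j=\beta+j/H$ and
\[
w_j=\frac{\Gamma(j+2-2H)}{j!\,\Gamma(2-2H)}\asymp(1+j)^{1-2H}.
\]
Note that $\beta_1=1+2\beta$. The covariance of $U$ is
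\begin{equation}\label{conv}
c(t)=c_p(t)=\frac1{2\theta}\int_\R e^{-\theta|t-s|}k(s)\ud s .
\end{equation}
Since $e^{-\theta|t-s|}\le e^{-r|t|+r|s|}$ for $0<r\le\theta$, we have
\begin{equation}\label{decay}
0<c(t)\le Ce^{-r|t|},\qquad |c'(t)|\le\theta c(t)\qquad(0<r<\kappa),
\end{equation}
uniformly on compact subsets of $\{\kappa>r\}$. The Beta integral gives
\begin{equation}\label{K}
K(z):=\int_0^\infty e^{-zs}k(s)\ud s=\gamma\sum_{j\ge0}\frac{w_j}{z+\beta_j}=\Gamma(2H)H^{2H}\frac{\Gamma(H(\beta+z))}{\Gamma(H(1+z))},
\end{equation}
and the last equality extends meromorphically to all $z$. The stationary variance is $\Psi(\theta,\beta):=c(0)=K(\theta)/\theta$, as in \cite{AM,AV}.

\begin{lma}\label{lma:exp}
Let $t\ge0$ and, for $\theta\ne\beta$, put $A_\beta=\gamma/(\theta^2-\beta^2)$.
\begin{itemize}
\item[(i)] If $\theta<1+2\beta$ and $\theta\ne\beta$, then
\begin{equation}\label{series}
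c(t)=A_\theta e^{-\theta t}+A_\beta e^{-\beta t}-\gamma\sum_{j\ge1}\frac{w_je^{-\beta_jt}}{\beta_j^2-\theta^2},\qquad
A_\theta=\Psi\,\frac{\sin(\pi H\beta)\cos(\pi H\theta)}{\sin(\pi H(\beta-\theta))}.
\end{equation}
If $\theta=\beta$, the first two terms are replaced by $(C_1t+C_2)e^{-\theta t}$ with $C_1>0$.
\item[(ii)] If $\theta>\beta$ and $r<\min\{\theta,1+2\beta\}$, then $c(t)-A_\beta e^{-\beta t}$ and its derivative are $O(e^{-rt})$.
\end{itemize}
\end{lma}

\begin{proof}
A term $e^{-b|s|}$ in $k$ contributes
\[
\frac{be^{-\theta t}-\theta e^{-bt}}{\theta(b^2-\theta^2)}
\]
to \eqref{conv}, or $(1+\theta t)e^{-\theta t}/(2\theta^2)$ if $b=\theta$. Summing over \eqref{kernel} gives (i), with $A_\theta=(K(\theta)+K(-\theta))/(2\theta)$. By \eqref{K} and the reflection formula,
\[
\frac{K(-\theta)}{K(\theta)}=\frac{\sin(\pi H(1-\theta))}{\sin(\pi H(1+\theta))}.
\]
Hence $A_\theta/\Psi=\sin(\pi H)\cos(\pi H\theta)/\sin(\pi H(1+\theta))$, which is the stated value. For (ii), treat the term $j=0$ explicitly. The rest of $k$ is integrable against $e^{r|s|}$, so the argument for \eqref{decay} applies to it.
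\end{proof}

For $\theta\ne\beta$ it follows that $c(t)\sim\Psi e^{-\kappa t}/J$. Here $J=J_-$ on $\Theta_-$ and $J=J_+$ on $\Theta_+$, with
\begin{align}
J_-(\theta,\beta)&=\frac{\sin(\pi H(\beta-\theta))}{\sin(\pi H\beta)\cos(\pi H\theta)}=1-\frac{\tan(\pi H\theta)}{\tan(\pi H\beta)},\label{Jm}\\
J_+(\theta,\beta)&=\Big(1-\frac\beta\theta\Big)\frac{\Gamma(2H-1)\,\Gamma(1+H(\beta+\theta))}{\Gamma(H(1+\theta))}.\label{Jp}
\end{align}
Formula \eqref{Jp} defines a smooth function on all of $\Theta$, and $J_-$ extends continuously to $\beta=1$ for $\theta<1$. Put
\[
\ell(t)=\ell_p(t)=\kappa t+\log\big(c(t)/\Psi\big).
\]

\begin{lma}\label{lma:ell}
As $t\to\infty$, the following hold.
\begin{itemize}
\item[(i)] If $\theta\ne\beta$, then $\ell(t)+\log J$ and $\ell'(t)$ are $O(e^{-\epsilon t})$ for some $\epsilon>0$.
\item[(ii)] If $\theta=\beta$, then $\ell(t)-\log t$ converges and $\ell'(t)\to0$.
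\item[(iii)] Near any point with $\theta<1$ and $\theta\ne\beta$, the functions $p\mapsto\ell_p(t)$ converge to $-\log J$ uniformly, together with their gradients.
\end{itemize}
In particular, $c(t)\ge C^{-1}e^{-\kappa t}$ for $t\ge0$ at each fixed $p\in\Theta$.
\end{lma}

\begin{proof}
Items (i) and (ii) follow from Lemma \ref{lma:exp}. For (iii), note that $\kappa$ is locally one of the two coordinates. On a small complex neighbourhood of the point we have $|2-2H|\le1$, and so $|w_j|\le1$. By \eqref{series}, $e^{\kappa t}c_p(t)$ is holomorphic there and converges uniformly to $\Psi/J$, which does not vanish. Cauchy's estimates give the convergence of the gradients.
\end{proof}

\subsection{Twin parameters}

\begin{lma}\label{lma:mono}
\begin{itemize}
\item[(i)] We have $\partial_\theta\Psi<0$, and $\Psi(\cdot,\beta)$ maps $(0,\infty)$ onto itself. If $\theta\le1$, then $\partial_\beta\Psi<0$.
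\item[(ii)] We have $\partial_\beta J_->0$ on $\Theta_-$ and $\partial_\theta J_+>0$ on $\Theta_+$. Moreover, $J_+(\cdot,\beta)$ maps $(\beta,\infty)$ onto $(0,\infty)$.
\end{itemize}
\end{lma}

\begin{proof}
The claims about $\theta$ in (i) follow from $\Psi=K(\theta)/\theta$. With $\psi=\Gamma'/\Gamma$,
\[
\partial_H\log\Psi=2+2\log H+2\psi(2H)-(1-\theta)\psi(1-H+H\theta)-(1+\theta)\psi(H+H\theta).
\]
For $\theta\le1$ the last two arguments of $\psi$ are at most $2H$. Since $\psi$ increases, $\partial_H\log\Psi\ge2+2\log H>0$, and $H$ decreases in $\beta$.

In \eqref{Jm}, both angles lie in $(0,\frac\pi2)$. The angle $\pi H\theta$ decreases in $\beta$, while $\pi H\beta$ increases. In \eqref{Jp}, the ratio of Gamma functions increases to infinity with $\theta$, because $1+H\beta>H$.
\end{proof}

\begin{defn}
Let $0<\kappa<b<1$. By Lemma \ref{lma:mono} we have $\Psi(\kappa,b)<\Psi(\kappa,\kappa)$, so there is a unique $a>\kappa$ with $\Psi(a,\kappa)=\Psi(\kappa,b)$. We call $(a,\kappa)\in\Theta_+$ the \emph{twin} of $(\kappa,b)\in\Theta_-$.
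\end{defn}

Twins have the same variance and decay rate, but different drifts. The next result is proved in Appendix \ref{app}.

\begin{prop}\label{prop:twin}
\begin{itemize}
\item[(i)] If $(a,\kappa)$ is the twin of $(\kappa,b)$, then $a<1$ and $J_+(a,\kappa)<J_-(\kappa,b)$.
\item[(ii)] If $0<\kappa<b\le1$, then $J_+(b,\kappa)>J_-(\kappa,b)$.
\end{itemize}
\end{prop}

\subsection{Statistical tools}

\begin{lma}\label{lma:cov}
Let $0\le s_1<\dots<s_M$ have gaps at least $\Delta$, and let $u\ge0$ and $\varrho\ge2$. Then
\[
\Big\|\frac1M\sum_{i=1}^MX_{s_i}X_{s_i+u}-c(u)\Big\|_{L^\varrho}\le\frac{C}{\sqrt{M\min\{\Delta,1\}}},
\]
where $C$ depends only on $p$ and $\varrho$.
\end{lma}

\begin{proof}
By hypercontractivity for Gaussian polynomials of degree two \cite[Section 2.8]{NP}, we may take $\varrho=2$. With $U$ in place of $X$ the average is unbiased. Its variance is
\[
\frac1{M^2}\sum_{i,j}\big[c(s_i-s_j)^2+c(s_i-s_j+u)\,c(s_i-s_j-u)\big]\le\frac2M\sup_{x}\sum_jc(x-s_j)^2,
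\]
which is at most $C/(M\min\{\Delta,1\})$ by \eqref{decay}. Replacing $U$ by $X$ changes the $i$th term by at most $Ce^{-\theta s_i}$ in $L^2$. The average of these changes is at most $C\min\{1,(M\min\{\Delta,1\})^{-1}\}$.
\end{proof}

We write $\|\cdot\|_F$ for the Frobenius norm, and recall the standard bound
\begin{equation}\label{tv}
\tv\big(\mathcal N(0,\Sigma_0),\mathcal N(0,\Sigma_1)\big)\le2\,\|\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}-I\|_F .
\end{equation}
It is trivial if the norm exceeds $\frac12$. Otherwise it follows from Pinsker's inequality and $x-\log(1+x)\le x^2$ for $|x|\le\frac12$.

In the next lemma the parameter may include a volatility $\sigma>0$. In that case the observed process is $\sigma X$, and $c_p$ includes the factor $\sigma^2$. We denote the law of the observations by $P_{N,p}$.

\begin{lma}\label{lma:sparse}
Let $p,q$ range over a compact parameter set on which $\kappa>r>0$. Suppose that the observation times $0=t_0<t_1<\dots<t_N$ have minimal gap tending to infinity. Then, uniformly in $p$ and $q$,
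\[
\tv(P_{N,p},P_{N,q})^2\le C\sum_{i,j=1}^N\big(c_p(t_i-t_j)-c_q(t_i-t_j)\big)^2+o(1).
\]
In particular, if $t_i=i\Delta$ and $c_p(j\Delta)=c_q(j\Delta)$ for $j=0,\dots,m-1$, then
\begin{equation}\label{match}
\tv(P_{N,p},P_{N,q})^2\le CNe^{-2mr\Delta}+o(1).
\end{equation}
\end{lma}

\begin{proof}
By \eqref{decay} and $X_t=U_t-e^{-\theta t}U_0$, the covariance matrix has entries $c_p(t_i-t_j)+O(e^{-r(t_i+t_j)})$. The matrix of error terms has Frobenius norm $o(1)$. The diagonal entries are bounded below and the off-diagonal row sums tend to zero, so the least eigenvalue is bounded below. Now apply \eqref{tv}. The bound \eqref{match} follows from \eqref{decay}.
\end{proof}

The parameters that we confound will depend on $N$. The following lemma still rules out pointwise consistency.

\begin{lma}\label{lma:two}
Let $p_0,q_0\in\R^d$ be parameters with different drifts, and let $V,W$ be disjoint bounded open neighbourhoods of them. Let $\Phi_N,\Phi:V\cup W\to\R^d$ be $C^1$ maps, with $\Phi_N\to\Phi$ and $D\Phi_N\to D\Phi$ uniformly. Assume that $\Phi(p_0)=\Phi(q_0)$, that $D\Phi(p_0)$ and $D\Phi(q_0)$ are invertible, and that
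\[
\sup\{\tv(P_{N,p},P_{N,q}):p\in V,\ q\in W,\ \Phi_N(p)=\Phi_N(q)\}\longrightarrow0 .
\]
Then every sequence of estimators of $\theta$ is inconsistent on a subset of $V\cup W$ of positive Lebesgue measure.
\end{lma}

\begin{proof}
Shrink $V$ and $W$ to balls on which the drifts differ by more than $2\epsilon$, for some $\epsilon>0$. Take them so small that, for large $N$, we have $\|D\Phi(p_0)^{-1}D\Phi_N-I\|\le\frac12$ on $V$, and likewise on $W$ with $q_0$. By the contraction principle, $\Phi_N$ is injective on each ball, with uniformly Lipschitz inverse. Both images contain a fixed ball $\mathcal B$ centred at $\Phi(p_0)$.

For $z\in\mathcal B$, let $p_N(z)\in V$ and $q_N(z)\in W$ be its preimages. Given estimators $\wh\theta_N$, put $e_N(p)=P_{N,p}(|\wh\theta_N-\theta(p)|>\epsilon)$. No value of $\wh\theta_N$ is within $\epsilon$ of both drifts. Hence $e_N(p_N(z))+e_N(q_N(z))\ge1-o(1)$, uniformly in $z$. The Jacobians of $\Phi_N$ are bounded, so integration over $\mathcal B$ gives
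\[
\liminf_{N\to\infty}\int_{V\cup W}e_N(p)\ud p>0 .
\]
By dominated convergence, $e_N$ cannot tend to zero almost everywhere.
\end{proof}

The last tool is proved in Appendix \ref{app}.

\begin{lma}\label{lma:window}
Fix $H$, $\theta$ and $T<\infty$. The laws of $(X_t)_{t\le T}$ under the drifts $\theta$ and $\theta'$ are at total variation distance $O(|\theta-\theta'|)$ as $\theta'\to\theta$. Consequently, if $T_N\not\to\infty$, then $\theta$ is not estimable on any nonempty open subset of $\Theta$.
\end{lma}

\begin{rmk}\label{rmk:known}
If $H$ is known, Lemmas \ref{lma:cov} and \ref{lma:mono} show that the estimator of \cite{AV}, which inverts $\Psi(\cdot,\beta)$ at the sample variance, is consistent whenever $T_N\to\infty$.
\end{rmk}

\section{Estimation of the drift when $H$ is unknown}\label{sec:H}
We begin with the construction of the estimator, assuming $T_N\to\infty$. One choice of lag serves for small, fixed and growing meshes. Put
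\[
n=\min\{N,T_N\},\qquad \tau=\Delta\big\lceil\sqrt{\log n}/\Delta\big\rceil,\qquad M=\lfloor N/2\rfloor,
\]
and
\[
\wh c_j=\frac1M\sum_{i=1}^MX_{i\Delta}X_{i\Delta+j\tau},\qquad j=0,1,2,3.
\]
Since $\tau/T_N\to0$, these are functions of the data for large $N$.

\begin{lma}\label{lma:event}
Assume that $T_N\to\infty$, and let $\nu>0$ satisfy $2\nu L<1$. Then $\tau\to\infty$, and the events
\[
E_N(\nu)=\Big\{\max_{0\le j\le3}|\wh c_j-c(j\tau)|\le e^{-\nu\tau}\Big\}
\]
have probability tending to one. If $T_N\ge N^\epsilon$ for some $\epsilon>0$ and all large $N$, then almost surely they occur for all large $N$.
\end{lma}

\begin{proof}
We have $\sqrt{\log n}\le\tau\le\sqrt{\log n}+\Delta$, and $n=N$ if $\Delta\ge1$. Hence $\limsup\tau/\log n\le L$. By Lemma \ref{lma:cov}, the complement of $E_N(\nu)$ has probability at most $Cn^{-\varrho(1/2-\nu L-o(1))}$. For the last claim, take $\varrho$ large and use the Borel--Cantelli lemma.
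\end{proof}

Given lags $s<t$ and approximations $\mu,x,y$ of $c(0),c(s),c(t)$, define
\begin{equation}\label{kJ}
\wh\kappa=\frac{\log(x/y)}{t-s},\qquad \wh J=\frac{\mu e^{-\wh\kappa s}}{x},
\end{equation}
and let $\theta^+$ solve $\Psi(\theta^+,\wh\kappa)=\mu$. The two candidates for the drift are $\wh\kappa$ and $\theta^+$. We choose between them by setting
\begin{equation}\label{rule}
G(\mu,x,y;s,t)=\begin{cases}\theta^+,&\text{if }|\wh J-J_+(\theta^+,\wh\kappa)|\le1/s,\\ \wh\kappa,&\text{otherwise.}\end{cases}
\end{equation}
Here and below, an estimator is set equal to $1$ if one of the covariance estimates it uses is not positive, or if the estimate of $\kappa$ is outside $(0,1)$.

\begin{lma}\label{lma:recover}
Fix $p\in\Theta$. Let $s<t$ and $\mu,x,y$ depend on $N$, with $s\to\infty$. Assume that, for some $\epsilon>0$,
\[
\mu=\Psi+O(e^{-\epsilon s}),\qquad \Big|\frac{x}{c(s)}-1\Big|+\Big|\frac y{c(t)}-1\Big|=O\big(\min\{1,t-s\}e^{-\epsilon s}\big).
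\]
Then $\wh\kappa\to\kappa$ and $G(\mu,x,y;s,t)\to\theta$. If $\theta\ne\beta$, then $\wh\kappa-\kappa$ and $\wh J-J$ are $O(e^{-\epsilon's})$ for some $\epsilon'>0$. If $\theta=\beta$ and $t=2s$, then $\wh J\to0$.
\end{lma}

\begin{proof}
The definitions give
\[
\wh\kappa=\kappa-\frac{\ell(t)-\ell(s)}{t-s}+O(e^{-\epsilon s}),\qquad
\log\wh J=-\ell(s)-(\wh\kappa-\kappa)s+O(e^{-\epsilon s}).
\]
For $t=2s$, this yields $\log\wh J=\ell(2s)-2\ell(s)+o(1)$. The claims about $\wh\kappa$ and $\wh J$ now follow from Lemma \ref{lma:ell}. By Lemma \ref{lma:mono}, $\theta^+$ is a smooth function of $(\mu,\wh\kappa)$. There are three cases.

If $\theta>\beta$, then $\theta^+-\theta$ and $\wh J-J_+(\theta^+,\wh\kappa)$ are exponentially small in $s$. Hence \eqref{rule} eventually selects $\theta^+$, which tends to $\theta$.

If $\theta<\beta$, then $\theta^+\to a$, where $(a,\theta)$ is the twin of $p$. By Proposition \ref{prop:twin}(i),
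\[
\wh J-J_+(\theta^+,\wh\kappa)\longrightarrow J_-(\theta,\beta)-J_+(a,\theta)>0 .
\]
Hence \eqref{rule} eventually selects $\wh\kappa$, which tends to $\theta$.

If $\theta=\beta$, both candidates tend to $\theta$.
\end{proof}

We can now state the main result. Its first two parts locate the threshold for each pair of twins.

\begin{thm}\label{thm:main}
Let $(\Delta_N)$ be any positive sequence, and put $\wh\theta_N=G(\wh c_0,\wh c_1,\wh c_2;\tau,2\tau)$.
\begin{itemize}
\item[(i)] If $T_N\to\infty$, then $\wh\theta_N\to\theta$ in probability at every $p\in\Theta$ with $4\kappa L<1$. The convergence is almost sure if also $T_N\ge N^\epsilon$ for some $\epsilon>0$ and all large $N$.
\item[(ii)] Let $p_0\in\Theta_-$ satisfy $4\kappa(p_0)L>1$. Let $V$ be a neighbourhood of $p_0$, and $W$ a neighbourhood of its twin. Every sequence of estimators of $\theta$ is inconsistent on a subset of $V\cup W$ of positive Lebesgue measure.
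\item[(iii)] The drift is estimable on $\Theta$ if and only if $T_N\to\infty$ and $L\le\frac14$.
\end{itemize}
\end{thm}

\begin{proof}
(i) Choose $\nu>2\kappa$ with $2\nu L<1$. On $E_N(\nu)$, the relative errors of $\wh c_0,\wh c_1,\wh c_2$ are $O(e^{-(\nu-2\kappa)\tau})$, by the last claim of Lemma \ref{lma:ell}. Apply Lemmas \ref{lma:event} and \ref{lma:recover}.

(ii) Choose $r<\kappa(p_0)$ and $L'<L$ with $4rL'>1$, and pass to a subsequence on which $\Delta\ge L'\log N$. Let $q_0$ be the twin of $p_0$. Shrink $V$ and $W$ so that $\kappa>r$ on their closures, and define
\begin{equation}\label{Phi}
\Phi_N(p)=\Big(c_p(0),\ \frac1\Delta\log\frac{c_p(0)}{c_p(\Delta)}\Big)=\Big(\Psi,\ \kappa-\frac{\ell_p(\Delta)}{\Delta}\Big).
\end{equation}
Both twins have drift less than $1$. By Lemma \ref{lma:ell}(iii), after shrinking again, $\Phi_N\to\Phi=(\Psi,\kappa)$ in $C^1$ on $V\cup W$.

We have $\Phi(p_0)=\Phi(q_0)$. The Jacobian determinant of $\Phi$ is $-\partial_\beta\Psi$ at $p_0$ and $\partial_\theta\Psi$ at $q_0$. Both are nonzero by Lemma \ref{lma:mono}. If $\Phi_N(p)=\Phi_N(q)$, then $c_p$ and $c_q$ agree at $0$ and $\Delta$. Hence \eqref{match} with $m=2$ gives
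\[
\tv(P_{N,p},P_{N,q})^2\le CN^{1-4rL'}+o(1)\longrightarrow0 .
\]
Lemma \ref{lma:two} proves the claim.

(iii) Sufficiency follows from (i), because $\kappa<1$ on $\Theta$. If $L>\frac14$, there is $p_0\in\Theta_-$ with $4\kappa(p_0)L>1$, so (ii) applies. The necessity of $T_N\to\infty$ is Lemma \ref{lma:window}.
\end{proof}

Knowing the sign of $\theta-\beta$ doubles the admissible mesh.

\begin{thm}\label{thm:side}
On each of the sets $\Theta_-$ and $\Theta_+$, taken separately, the drift is estimable if and only if $T_N\to\infty$ and $L\le\frac12$.
\end{thm}

\begin{proof}
Assume that $T_N\to\infty$ and $L\le\frac12$, and take $\nu\in(\kappa,1)$. On $E_N(\nu)$ we have $\wh c_0\to\Psi$ and $\widetilde\kappa:=-\tau^{-1}\log\wh c_1\to\kappa$. On $\Theta_-$ we estimate $\theta$ by $\widetilde\kappa$, and on $\Theta_+$ by the solution of $\Psi(\cdot,\widetilde\kappa)=\wh c_0$. Both are consistent.

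If $L>\frac12$, choose $r<1$ and $L'<L$ with $2rL'>1$, and pass to a subsequence on which $\Delta\ge L'\log N$. In the given set, take $p_0$ with $\kappa>r$ and $\theta<1$. Both partial derivatives of $\Psi$ are negative there. Hence the level curve of $\Psi$ through $p_0$ contains a nearby point $q_0$ with a different drift. Put $\Phi_N=\Phi=(\Psi,\beta-\beta(p_0))$ near $p_0$ and $\Phi_N=\Phi=(\Psi,\beta-\beta(q_0))$ near $q_0$. Lemma \ref{lma:two} applies, by \eqref{match} with $m=1$. Lemma \ref{lma:window} completes the proof.
\end{proof}

\begin{rmk}
The failure in Theorem \ref{thm:main}(ii) cannot be seen from local rates. Let $\Delta=L\log N$ with $\frac14<L<\frac12$, and take twins with $4\kappa L>1$. Let $V,W$ be the small balls in the proof of Lemma \ref{lma:two} for the map \eqref{Phi}. If $p$ is known to lie in $V$, apply the uniformly Lipschitz inverse of $\Phi_N|_V$ to $(\wh c_0,\Delta^{-1}\log(\wh c_0/\wh c_1))$. By Lemma \ref{lma:cov}, this estimates $p$ with error $O_P(N^{L-1/2})$. The same holds on $W$. On the union of the two balls, however, there is no consistent estimator.
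\end{rmk}

\section{Estimation of the drift when the volatility is also unknown}\label{sec:vol}
Now let the noise in \eqref{model} be $\sigma Y$ with $\sigma>0$ unknown, so that we observe $\sigma X$. The variance then carries no information about $(\theta,\beta)$, and one more lag is needed.

\begin{thm}\label{thm:vol}
The drift is estimable on $\{(\theta,\beta,\sigma)\}=\Theta\times(0,\infty)$ if and only if $T_N\to\infty$ and $L\le\frac16$.
\end{thm}

\begin{proof}
\emph{Necessity.} The condition $T_N\to\infty$ is necessary by Lemma \ref{lma:window}. Let $L>\frac16$. Choose $r<\kappa<b<1$ and $L'<L$ with $6rL'>1$, and pass to a subsequence on which $\Delta\ge L'\log N$. By Lemma \ref{lma:mono}(ii) and Proposition \ref{prop:twin}(ii), there is $a\in(\kappa,b)$ with $J_+(a,\kappa)=J_-(\kappa,b)$. Put $p_0=(\kappa,b,1)$ and $q_0=(a,\kappa,\sigma_0)$, where $\sigma_0$ makes the two variances equal. Define
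\[
\Phi_N=\Big(\sigma^2\Psi,\ \frac1\Delta\log\frac{c(\Delta)}{c(2\Delta)},\ \log\frac{c(0)c(2\Delta)}{c(\Delta)^2}\Big).
\]
The last two entries equal $\kappa-(\ell(2\Delta)-\ell(\Delta))/\Delta$ and $\ell(2\Delta)-2\ell(\Delta)$. By Lemma \ref{lma:ell}(iii), $\Phi_N\to\Phi=(\sigma^2\Psi,\kappa,\log J)$ in $C^1$ near $p_0$ and $q_0$.

We have $\Phi(p_0)=\Phi(q_0)$, and both derivatives are invertible by Lemma \ref{lma:mono}(ii). Equal values of $\Phi_N$ mean equal covariances at $0$, $\Delta$ and $2\Delta$. Apply \eqref{match} with $m=3$, and then Lemma \ref{lma:two}.

\emph{Sufficiency.} Put
\[
\wh\kappa=\frac1\tau\log\frac{\wh c_1}{\wh c_2},\qquad
\wh J=\frac{\wh c_0\wh c_2}{\wh c_1^{\,2}},\qquad
\wh R=\frac{\wh c_1\wh c_3}{\wh c_2^{\,2}}-1,\qquad
\wh m=\wh\kappa-\frac1\tau\log|\wh R|,
\]
with $\wh m=\infty$ if $\wh R=0$. We estimate $\theta$ by $\wh\kappa$ if
\begin{equation}\label{test}
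\wh\kappa<\wh m<1\qquad\text{and}\qquad|\wh J-J_-(\wh\kappa,\wh m)|\le\tau^{-1/2}.
\end{equation}
Otherwise we use the solution $\theta^*>\wh\kappa$ of $J_+(\theta^*,\wh\kappa)=\wh J$.

These statistics are scale invariant, so we may assume that $\sigma=1$. Choose $\nu\in(1+2\kappa,3)$. Then $2\nu L<1$, and we work on $E_N(\nu)$. The relative errors of $\wh c_0,\dots,\wh c_3$ are $O(e^{-(\nu-3\kappa)\tau})$, and
\begin{equation}\label{margin}
\nu-3\kappa>1-\kappa>0.
\end{equation}
The statistics $\wh\kappa$ and $\wh J$ are those of \eqref{kJ} with $s=\tau$ and $t=2\tau$, so Lemma \ref{lma:recover} applies to them. If $\theta=\beta$, then $\wh\kappa\to\theta$ and $\wh J\to0$, so both candidates tend to $\theta$. If $\theta>\beta$, then $\theta^*\to\theta$. It remains to show that \eqref{test} eventually holds on $\Theta_-$ and eventually fails on $\Theta_+$.

Suppose first that $\theta<\beta$, or that $\beta<\theta\le1$ and $H\theta\ne\frac12$. Put $m=\max\{\theta,\beta\}\le1$. Both $A_\theta$ and $A_\beta$ in \eqref{series} are nonzero, so
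\[
c(t)=\frac\Psi Je^{-\kappa t}\Big(1+A\,e^{-(m-\kappa)t}+O(e^{-(1+2\beta-\kappa)t})\Big),\qquad A\ne0 .
\]
Together with \eqref{margin}, this gives $\wh R=Ae^{-(m-\kappa)\tau}(1+o(1))$. Hence $\wh m=m+O(1/\tau)$.

If $\theta<\beta$, then $\wh J-J_-(\wh\kappa,\wh m)=O(1/\tau)$, and \eqref{test} eventually holds. If $\theta>\beta$, then along any subsequence on which $\wh m<1$,
\[
\wh J-J_-(\wh\kappa,\wh m)\longrightarrow J_+(\theta,\beta)-J_-(\beta,\theta)>0
\]
by Proposition \ref{prop:twin}(ii). Hence \eqref{test} eventually fails.

The remaining cases are $\theta>1$ and $H\theta=\frac12$. Both lie in $\Theta_+$, and $A_\theta=0$ in the second. By Lemma \ref{lma:exp}, $c(t)=A_\beta e^{-\beta t}+O(e^{-rt})$ for some $r>1$. By \eqref{margin}, $\wh R=O(e^{-(r'-\kappa)\tau})$ for some $r'>1$. Thus $\liminf\wh m>1$, and \eqref{test} eventually fails.
\end{proof}

\section{Estimation of the drift on a perturbed grid}\label{sec:jit}
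We return to $\sigma=1$. Fix $\eta\ge0$, put $\delta=N^{-\eta}$, and observe $X$ at the times
\[
t_k=k\Delta_N+\delta\,\mathbf 1_{\{k\text{ odd}\}},\qquad k=1,\dots,N.
\]
The gaps now alternate between $\Delta-\delta$ and $\Delta+\delta$.

\begin{thm}\label{thm:jitter}
Assume that $\Delta_N/\log N\to L\in(0,\infty)$. From these observations, the drift is estimable on $\Theta$ if and only if $L\le\max\{\frac14,\frac12-\eta\}$.
\end{thm}

\begin{proof}
Each of the lags $0$, $\Delta-\delta$, $\Delta+\delta$ and $2\Delta$ occurs at least $N/2-2$ times in the sample. By Lemma \ref{lma:cov}, the corresponding sample covariances have errors $O_P(N^{-1/2})$. We insert them in \eqref{rule}.

If $L\le\frac14$, take $(s,t)=(\Delta+\delta,2\Delta)$. The relative errors are $O_P(N^{-1/2+2\kappa L+o(1)})$. If $L\le\frac12-\eta$, take $(s,t)=(\Delta-\delta,\Delta+\delta)$. The relative errors, divided by $\min\{1,t-s\}$, are $O_P(N^{-1/2+\kappa L+\eta+o(1)})$. In both cases the exponent is negative, because $\kappa<1$. Since $s\sim L\log N$, the hypotheses of Lemma \ref{lma:recover} hold with probability tending to one. Hence the estimator is consistent.

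Now let $L>\max\{\frac14,\frac12-\eta\}$. Choose $r<1$ with $4rL>1$ and $2rL+2\eta>1$. Take twins with $\kappa>r$, and let $\Phi_N$ be given by \eqref{Phi}. If $\Phi_N(p)=\Phi_N(q)$, then $h=c_p-c_q$ vanishes at $0$ and $\Delta$. The derivative bound in \eqref{decay} gives $|h(\Delta\pm\delta)|\le C\delta e^{-r\Delta}$. For $|i-j|\ge2$ we use $|h(t_i-t_j)|\le Ce^{-r|i-j|\Delta}$. By Lemma \ref{lma:sparse},
\[
\tv(P_{N,p},P_{N,q})^2\le CN\big(\delta^2e^{-2r\Delta}+e^{-4r\Delta}\big)+o(1)\longrightarrow0 .
\]
The other hypotheses of Lemma \ref{lma:two} were checked in the proof of Theorem \ref{thm:main}(ii).
\end{proof}

\begin{rmk}
For $\eta<\frac14$, a displacement tending to zero polynomially fast thus restores consistency for a range of meshes at which the equidistant grid fails.
\end{rmk}

\appendix
\section{Computations for Section \ref{sec:aux}}\label{app}
We use three standard facts about the Gamma function. The derivative $\psi'(x)=\sum_{j\ge0}(x+j)^{-2}$ is positive, decreasing and convex. Next, $\psi(x)<\log x-1/(2x)$ for $x>0$. Finally, for $|z|<1$,
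\begin{equation}\label{S}
S(z):=\log\big(\Gamma(1+z)\Gamma(1-z)\big)=\log\frac{\pi z}{\sin\pi z}=\sum_{j\ge1}\frac{\zeta(2j)}{j}z^{2j}.
\end{equation}
For $0<\kappa<b\le1$, put
\[
u=\frac b{1+b},\qquad v=\frac\kappa{1+\kappa},\qquad w=\frac\kappa{1+b},\qquad\text{so that}\quad 0<w<v<u\le\tfrac12 .
\]
With $z=\theta/(1+\kappa)$, formulas \eqref{Jm} and \eqref{Jp} become
\begin{equation}\label{Juv}
J_-(\kappa,b)=\frac{\sin\pi(u-w)}{\sin\pi u\,\cos\pi w},\qquad
J_+(\theta,\kappa)=\Big(1-\frac vz\Big)\frac{\Gamma(1-2v)\Gamma(1+z+v)}{\Gamma(1+z-v)} .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:twin}(i)]
Here $b<1$. Put $a^*=u(1+\kappa)$, so that $\kappa<a^*<1$. We show that $a<a^*$ and that $J_+(a^*,\kappa)<J_-(\kappa,b)$. Since $J_+(\cdot,\kappa)$ increases on $(\kappa,\infty)$, this proves the claim.

\emph{Step 1: $a<a^*$.} Let $F(h)=\Gamma(2-2h)(1-h)^{2-2h}$. By \eqref{K},
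\[
\Psi(a^*,\kappa)=\frac{(1-v)F(v)}{u}\,\frac{\Gamma(u+v)}{\Gamma(1+u-v)},\qquad
\Psi(\kappa,b)=\frac{(1-v)F(u)}{v}\,\frac{\Gamma(u+w)}{\Gamma(1-u+w)} .
\]
The last ratio decreases in $w$, because $u<1-u$. Replacing $w$ by $v$ and writing $d=u-v\in(0,\frac12)$, we obtain
\begin{equation}\label{ratio}
\frac{\Psi(\kappa,b)}{\Psi(a^*,\kappa)}\ge\frac{uF(u)}{vF(v)}\,\frac{\Gamma(1+d)}{\Gamma(1-d)} .
\end{equation}
The function $\log\Gamma(1-d)-\log\Gamma(1+d)$ is convex on $[0,\frac12]$, with values $0$ and $\log2$ at the endpoints. It is therefore at most $2d\log2$. On the other hand, for $0<h\le\frac12$,
\begin{align*}
\frac{\mathrm d}{\mathrm dh}\log(hF(h))&=\frac1h-2\psi(2-2h)-2\log(1-h)-2\\
&>\frac1h-4\log(1-h)+\frac1{2-2h}-2-2\log2\\
&\ge\frac1h+(4h+2h^2)+\frac{1+h}2-2-2\log2\\
&\ge\frac1h+\frac{13}2h-2-2\log2\ \ge\ \sqrt{26}-2-2\log2\ >\ 2\log2 .
\end{align*}
We used $2h^2\ge2h-\frac12$ and $\sqrt{26}-2>3>4\log2$. So the right-hand side of \eqref{ratio} exceeds $1$. Thus $\Psi(a,\kappa)>\Psi(a^*,\kappa)$, which means that $a<a^*$.

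\emph{Step 2: $J_+(a^*,\kappa)<J_-(\kappa,b)$.} By \eqref{Jm},
\[
J_-(\kappa,b)=1-\frac{\tan\pi w}{\tan\pi u}>1-\frac{\tan\pi v}{\tan\pi u}=\frac{\sin\pi(u-v)}{\sin\pi u\,\cos\pi v}.
\]
Divide $J_+(a^*,\kappa)$ by the last expression. By \eqref{Juv} with $z=u$, and by \eqref{S}, the quotient is
\[
Q(u)=\Gamma(1-2v)\cos(\pi v)\,\frac{\Gamma(1+v+u)\,\Gamma(1+v-u)}{\Gamma(1+u)\,\Gamma(1-u)} .
\]
Formula \eqref{S} also gives $Q(v)=1$. For fixed $v$,
\[
(\log Q)'(u)=\int_{-u}^u\big[\psi'(1+v+x)-\psi'(1+x)\big]\ud x<0 .
\]
Hence $Q(u)<1$ for $u>v$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:twin}(ii)]
Fix $\kappa$, and write $z=b/(1+\kappa)$, $H=1/(1+b)=1-u$ and $\Lambda=2\zeta(2)=\pi^2/3$. Note that $1-\kappa/b=1-v/z=1-w/u$. By \eqref{Juv} and \eqref{S},
\begin{align*}
f(b)&:=\log\frac{J_+(b,\kappa)}{1-\kappa/b}=\log\frac{\Gamma(1-2v)\Gamma(1+z+v)}{\Gamma(1+z-v)},\\
g(b)&:=\log\frac{J_-(\kappa,b)}{1-\kappa/b}=S(u)-S(u-w)+S(2w)-S(w).
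\end{align*}
Both functions tend to $S(2v)$ as $b\downarrow\kappa$. It suffices to show that $f'>g'$.

The convexity of $\psi'$ and the bound $\psi'(1+z)\ge\zeta(2)/(1+z)^2$ give
\[
f'(b)=\frac{\psi(1+z+v)-\psi(1+z-v)}{1+\kappa}\ge\frac{2v\,\psi'(1+z)}{1+\kappa}\ge\frac{\Lambda\kappa}{(1+\kappa+b)^2}=\frac{\Lambda\kappa H^2}{(1+w)^2}.
\]
Since $\mathrm du/\mathrm db=H^2$ and $\mathrm dw/\mathrm db=-\kappa H^2$,
\[
H^{-2}g'(b)=\big[S'(u)-S'(u-w)\big]-\kappa S'(u-w)-\kappa\big[2S'(2w)-S'(w)\big].
\]
The series \eqref{S} has positive coefficients. Hence $S'(u-w)\ge\Lambda(u-w)$ and $2S'(2w)-S'(w)\ge3\Lambda w$. Moreover, $S''(0)=\Lambda$ and $S''(\frac12)=\pi^2-4<2\Lambda$, so
\[
S''(u)\le S''(0)+4u^2\big(S''(\tfrac12)-S''(0)\big)\le\Lambda(1+4u^2).
\]
As $w=\kappa(1-u)$, it follows that
\[
S'(u)-S'(u-w)\le wS''(u)\le\Lambda\kappa(1-u)(1+4u^2)=\Lambda\kappa\big(1-u(1-2u)^2\big)\le\Lambda\kappa .
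\]
Altogether, $g'(b)\le\Lambda\kappa H^2(1-u-2w)$. Since $(1-2w)(1+w)^2=1-3w^2-2w^3<1$, this is less than the lower bound for $f'(b)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lma:window}]
Let $X'$ solve \eqref{model} with drift $\theta'$. The homeomorphism $x\mapsto x+\theta\int_0^\cdot x_s\ud s$ of $C[0,T]$ sends $X$ to $Y$, and $X'$ to $Y+D$, where $D_t=(\theta-\theta')\int_0^tX'_s\ud s$. It therefore suffices to bound the distance between the finite-dimensional distributions of $Y$ and $Y+D$, uniformly in the choice of times.

By \eqref{kernel}, the Fourier transform of $k$ is
\[
\wh k(\lambda)=2\gamma\sum_{j\ge0}\frac{w_j\beta_j}{\beta_j^2+\lambda^2}\ \ge\ C^{-1}(1+|\lambda|)^{1-2H},
\]
where the bound comes from the terms with $j\ge1+|\lambda|$. Put $\xi(\lambda)=\int_0^Te^{i\lambda t}X'_t\ud t$. Integration by parts gives
\[
(i\lambda-\theta')\xi(\lambda)=e^{i\lambda T}X'_T-\int_0^Te^{i\lambda t}\ud Y_t .
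\]
The last integral has second moment at most $T\|k\|_{L^1}$. Hence $\E|\xi(\lambda)|^2\le C/(1+\lambda^2)$, uniformly for $\theta'$ near $\theta$. Since $H<1$, the random variable $Z=\frac1{2\pi}\int_\R|\xi|^2/\wh k\ud\lambda$ satisfies $\E Z\le C$. By Parseval's identity and the Cauchy--Schwarz inequality, every step function $\varphi$ on $[0,T]$ satisfies
\[
\Big(\int\varphi\ud D\Big)^2\le(\theta-\theta')^2Z\;\E\Big(\int\varphi\ud Y\Big)^2 .
\]

Evaluate $Y$ and $D$ at finitely many distinct times in $(0,T]$. The covariance matrix $\Sigma$ of the first vector is invertible, because $\wh k>0$. Multiply both vectors by $\Sigma^{-1/2}$, and call the results $\mathbf Y$ and $\mathbf D$. Then $\mathbf Y$ is standard normal. Taking the supremum over $\varphi$ in the last display gives $\E|\mathbf D|^2\le\epsilon^2:=C(\theta-\theta')^2$.

Bessel's inequality yields $\|\E\,\mathbf Y\mathbf D^\top\|_F\le\epsilon$, and also $\|\E\,\mathbf D\mathbf D^\top\|_F\le\epsilon^2$. Hence $\|\mathrm{Cov}(\mathbf Y+\mathbf D)-I\|_F\le2\epsilon+\epsilon^2$, and \eqref{tv} proves the first claim.

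If $T_N\le T$ along a subsequence, choose $\theta'\ne\theta$ so close to $\theta$ that the distance is less than $\frac12$. No sequence of estimators can then be consistent at both values.
\end{proof}

\end{document}
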